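\documentclass[11pt]{article}
\title{A Dimension-Counting Proof of Consistency for the Number of Components in Flexible PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsfonts}
\usepackage{amsmath}
\def\qed{\hfill$\diamondsuit$}
\def\E{{\rm E}}
\def\cS{{\cal S}}
\def\GIC{{\rm GIC}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\begin{document}
\maketitle

\begin{abstract}
Flexible principal component analysis (FPCA) fits a low-rank exponential family model on an arbitrary region of a matrix. The main theorem of Zhang, Yang, Song and Su asserts that a generalized information criterion estimates the number of components consistently. That theorem is false as printed. We identify three conditions that repair it, show by counterexamples that none can be dropped, and give a short proof of the repaired theorem. The proof keeps the original unconstrained estimator, arbitrary regions, general families and links, estimated dispersions, and the original range of the tuning parameter. Its main step bounds the likelihood ratio by the largest eigenvalue of a quadratic form, the eigenvalue by the trace, and the trace by counting monomials. It needs no chi-square approximation, chaining, or random matrix theory.
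\end{abstract}

\section{Introduction}
\label{sec:introduction}

Principal component analysis (PCA) approximates a data matrix by a matrix of low rank, and its user must decide how many principal components (PCs) to keep. Building on exponential family PCA~\cite{collins2001}, Zhang, Yang, Song and Su~\cite{zhang2021} introduced flexible PCA (FPCA), in which continuous or count observations may occupy any subset of the matrix. Their main result~\cite[Theorem 2]{zhang2021} is the consistency of a generalized information criterion (GIC) for the number of PCs. The aim of this article is a simple and complete proof of that result, as far as it is true.

There are two obstacles. The first is the argument. It appeals to chi-square limits of likelihood ratios, but the classical theory does not apply when the dimension diverges and the surplus components are not identifiable. The second is the statement, which is false as printed and so cannot be proved verbatim. A large component may be undetectable on the region. Count data may degenerate. The criterion may also overfit when the true rank exceeds the tuning parameter. We impose one condition against each failure and prove the resulting theorem. For a complete normal matrix we also prove the printed statement itself.

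The closest rigorous work that we know is by Chen and Li~\cite{chen2022}, who extend criteria of the Bai--Ng type~\cite{bai2002} to generalized latent factor models. They use the canonical link, constrain the fitted factors to a bounded set, and assume that entries are missing independently. Their proof rests on an extension of the spectral norm bound of~\cite{bandeira2016} and on singular value bounds for Hadamard products. A recent result for hurdle Poisson models~\cite{wang2026} also constrains the fit. Neither result covers an unconstrained fit on a fixed irregular region. The usual spectral argument is unavailable there, because a low-rank matrix need not keep a low rank when its entries outside the region are set to zero.

Our proof is simpler because it ignores the matrix structure. It uses only the fact that each linear predictor is a quadratic polynomial in the parameters, so the shape of the region plays no role. For normal data with the identity link it is entirely elementary. For other models it quotes one result, Warren's bound on sign patterns~\cite{warren1968}.

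Several ingredients have precedents. Barvinok~\cite{barvinok2002} bounds maxima by lifting to tensor powers and counting dimensions. R\'onyai, Babai and Ganapathy~\cite{ronyai2001} count the dimension spanned by products of polynomials over subsets. Zhang and Kileel~\cite{kileel2025} use related counts for uniform bounds on polynomial images, with a logarithmic factor. Warren's bound is applied to low-rank prediction in~\cite{srebro2004}. Bounding a loglikelihood on finitely many pieces, with the tails treated separately, goes back to Wald~\cite{wald1949}. We have not seen their combination in Lemma~\ref{lem:max} elsewhere.

Section~\ref{sec:method} contains the statements and proofs. Section~\ref{sec:examples} gives the counterexamples, which the proofs do not use. Section~\ref{sec:discussion} discusses the scope of the result.

\section{Method}
\label{sec:method}

Section~\ref{subsec:model} fixes the model and the assumptions. Section~\ref{subsec:likelihood} bounds the maximized likelihood, and Section~\ref{subsec:penalized} deduces consistency. Section~\ref{subsec:matrix} specializes to rectangular data.

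\subsection{Statistical Model and Assumptions}
\label{subsec:model}

Let $\cS\subseteq\{1,\dots,n\}\times\{1,\dots,p\}$ be nonrandom. For $s=(i,j)\in\cS$, the observations $x_s$ are independent with density or mass function
\begin{equation}
\label{eq:model}
\exp\left\{\frac{x_s\omega_s-b(\omega_s)}{\phi_j}+c_0(x_s,\phi_j)\right\},\qquad
\omega_s=h(\eta_s),\qquad
\eta_s=\gamma_j+\sum_{r=1}^k\alpha_{ir}\beta_{jr}.
\end{equation}
We write $\phi_j$ for the quantity called $a(\phi_j)$ in~\cite{zhang2021}. The simple FPCA model has $\gamma_j=0$ and a common dispersion. The covariance model frees the $\gamma_j$, and the correlation model also frees the $\phi_j$. We treat the three together and put $\theta=(\alpha,\beta,\gamma)$. The true rank, predictor and dispersions are $k_0$, $\eta^0$ and $\phi_j$.

No regularity conventions are stated in~\cite{zhang2021}, and we adopt the usual ones. The natural parameter space $\Omega$ is an open interval on which $b''>0$. The function $h$ is a $C^2$ bijection from an open interval $H$ onto $\Omega$, with $h'\ne0$. The true dispersions lie in a fixed compact subset of $(0,\infty)$. We call the normal family with the identity link the {\it linear normal} case.

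Let $\ell(\eta,\phi)$ be the loglikelihood and $\hat\phi$ an estimator of the dispersions, which may use the same data. Let $\hat\ell_k$ be the supremum of $\ell(\eta(\theta),\hat\phi)$ over all $\theta$ with $k$ components for which~\eqref{eq:model} is defined. The estimator $\hat k_\kappa$ is any minimizer of
\begin{equation}
\label{eq:gic}
\GIC_\kappa(k)=-2\hat\ell_k+\kappa\,df_k,\qquad df_k=k(n+p-k),\qquad 0\le k\le\min\{n,p\}.
\end{equation}
BIC is the choice $\kappa=\log|\cS|$. Let $d_1\ge\dots\ge d_{k_0}$ be the singular values of $\eta^0$, with the columns centered if the model has intercepts. Theorem 2 of~\cite{zhang2021} asserts that $P(\hat k_\kappa=k_0)\to1$ under the following assumptions.
\begin{itemize}
\item[(i)] The model is the simple, covariance, or correlation model.
\item[(ii)] $\hat\phi$ is consistent, which we read as $\max_j|\hat\phi_j-\phi_j|\stackrel{P}{\to}0$.
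\item[(iii)] $n,p\to\infty$, $\kappa/\sqrt{2\log|\cS|}\to\infty$, and both $\kappa$ and $k_0$ are $o(\min\{n,p\})$.
\item[(iv)] $\liminf|\cS|/(np)>0$ and $\liminf d_{k_0}/|\cS|>0$.
\end{itemize}

To repair the assertion, we measure the signal on $\cS$. Let $\psi(z)=z^2$ in the linear normal case and $\psi(z)=z^2/(1+z^2)$ otherwise. Put
\[
\Delta_k=\inf_\theta\sum_{s\in\cS}\psi\{\eta_s(\theta)-\eta_s^0\},\qquad
\delta^2=\min_{k<k_0}\frac{\Delta_k}{k_0-k},
\]
where $\theta$ ranges as in $\hat\ell_k$, and $\delta=\infty$ if $k_0=0$. The three conditions are as follows.
\begin{itemize}
\item[(A)] Either the model is linear normal, or all $\eta_s^0$, $s\in\cS$, lie in a fixed compact interval $H_0\subset H$.
\item[(B)] $\liminf\delta^2/|\cS|>0$.
\item[(C)] $k_0/\kappa\to0$.
\end{itemize}
Condition (A) restricts the truth only, not the fitted values. Condition (B) replaces the assumption on $d_{k_0}$. For a complete linear normal matrix, $\delta=d_{k_0}$ by the Eckart--Young theorem, so (B) is much weaker than that assumption there. Condition (C) already follows from (iii) if $k_0=O(\sqrt{\log|\cS|})$, and in particular if $k_0$ is fixed.

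\subsection{Maximum Likelihood Bound}
\label{subsec:likelihood}

We bound the loglikelihood ratio of each cell by a function of the following kind.

\begin{defn}
\label{defn:envelope}
Let $c>0$ and let $L\ge2$ be an integer. A $(c,L)$-envelope is a random function
\[
R(z)=\frac{\xi z+\zeta(z)z^2}{1+z^2},\qquad z\in\mathbb{R},
\]
where $\zeta$ is a random step function with at most $L$ nonrandom break points and, for every $z$,
\[
\E\xi=0,\qquad \E\zeta(z)\le-c,\qquad \E e^{c(|\xi|+|\zeta(z)|)}\le2.
\]
\end{defn}

We use Warren's theorem~\cite{warren1968} in the form given in~\cite[Corollary 2.1]{goldberg1995}: $N\ge m$ real polynomials of degree at most $d$ in $m$ variables have at most $(8edN/m)^m$ sign patterns in $\{-1,0,1\}^N$. It is not needed if there are no break points.

\begin{lem}
\label{lem:max}
Let $R_s$, for $s$ in a finite set, be independent $(c,L)$-envelopes. Let $z_s(\theta)$ be nonrandom polynomials of degree at most two in $\theta\in\mathbb{R}^m$, $m\ge1$. There are $t,C>0$, depending only on $c$ and $L$, such that
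\[
\E\sup_\theta\exp\Big\{2t\sum_sR_s(z_s(\theta))\Big\}\le C^m.
\]
\end{lem}

\noindent
{\bf Proof.} Consider one envelope and put $W^2=\xi^2+\zeta(z)^2$, $W\ge0$. By the Cauchy--Schwarz inequality, $R(z)^2\le W^2z^2/(1+z^2)$. Hence $e^u\le1+u+u^2e^{|u|}/2$ gives
\begin{equation}
\label{eq:square}
e^{2tR(z)}\le\frac{(1+yz)^2+\lambda(z)z^2}{1+z^2},
\end{equation}
where $y=t\xi$ and $\lambda=1+2t\zeta+2t^2W^2e^{2tW}-y^2$. The step function $\lambda$ is at least $(1+t\zeta)^2\ge0$. Also $\E\{y^2+\lambda(z)\}\le1-2ct+O(t^2)$, with a constant depending only on $c$. Fix $t$ so small that $\E\{y^2+\lambda(z)\}\le\rho:=1-ct$.

For a set $T$ of indices, write $z_T=\prod_{s\in T}z_s$ and $y_T=\prod_{s\in T}y_s$. The vector $w(\theta)=(z_T(\theta))_T$, indexed by all subsets, has squared length $\prod_s(1+z_s^2)$. Define the positive semidefinite quadratic form
\[
Q(v)=\sum_A\lambda_A\Big(\sum_{T\supseteq A}y_{T\setminus A}v_T\Big)^2,\qquad
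\lambda_A=\max_\theta\prod_{s\in A}\lambda_s(z_s(\theta)).
\]
Multiply~\eqref{eq:square} over $s$ and expand, letting $A$ be the set of factors that contribute $\lambda_sz_s^2$. This shows that the exponential in the lemma is at most $Q(w(\theta))/\|w(\theta)\|^2$.

The coordinates of $w(\theta)$ with $|T|=q$ form a vector polynomial of degree at most $2q$. Its coefficient vectors, one for each monomial, span a nonrandom space $V_q$ with
\[
\dim V_q\le\binom{m+2q}{m}\le N_q:=\{16e(1+Lq/m)\}^m.
\]
Every $w(\theta)$ lies in the orthogonal sum $V=\bigoplus_qV_q$. The supremum in the lemma is therefore at most the largest eigenvalue of $Q$ restricted to $V$, and so at most ${\rm tr}(Q|_V)$.

It remains to bound the expected trace. If $|A|\le q$, the product defining $\lambda_A$ depends on $\theta$ only through the signs of at most $Lq$ quadratics, namely the differences between the $z_s$ and their break points. By Warren's theorem with $N=m+Lq$, there are at most $N_q$ patterns. Bounding the maximum by the sum over these patterns gives $\E\lambda_A\le N_q\prod_{s\in A}(\rho-\E y_s^2)$. The variables $y_{T\setminus A}$, $T\supseteq A$, are orthogonal and are independent of $\lambda_A$. Thus a unit vector $v\in V_q$ satisfies
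\[
\E Q(v)=\sum_{|T|=q}v_T^2\sum_{A\subseteq T}\E\lambda_A\prod_{s\in T\setminus A}\E y_s^2\le N_q\rho^q.
\]
With $\epsilon=ct/4$, we have $\rho\le e^{-4\epsilon}$ and $1+Lq/m\le(L/\epsilon)e^{\epsilon q/m}$. Therefore
\[
\E\,{\rm tr}(Q|_V)\le\sum_{q\ge0}N_q^2\rho^q\le(16eL/\epsilon)^{2m}\sum_{q\ge0}e^{-2\epsilon q}\le C^m,
\]
as required. \qed

\bigskip
Applied to all cells at once, Warren's theorem would cost a logarithmic factor that (iii) does not allow. Here it is applied to $q$ cells at a time, and $\rho^q$ absorbs the cost.

Let $f_s(z)$ be the loglikelihood ratio of $\eta_s^0+z$ against $\eta_s^0$ for the observation $x_s$, at the true dispersion. In the linear normal case, we choose the unit of measurement so that all $\phi_j\le1/8$. This preserves likelihood ratios and multiplies $\Delta_k$ by a constant. From now on, constants depend only on the family, the link, $H_0$, and the range of the dispersions.

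\begin{lem}
\label{lem:cell}
Under (A), there are constants $c$ and $L$ such that $f_s(z)+c\psi(z)\le R_s(z)$ whenever $\eta_s^0+z\in H$, where $R_s$ is a $(c,L)$-envelope determined by $x_s$.
\end{lem}

\noindent
{\bf Proof.} Drop the subscripts. Put $\omega^0=h(\eta^0)$, $\omega=h(\eta^0+z)$ and $\varepsilon=x-b'(\omega^0)$. Then
\[
f(z)=\{\varepsilon(\omega-\omega^0)-B(\omega)\}/\phi,\qquad
B(\omega)=b(\omega)-b(\omega^0)-b'(\omega^0)(\omega-\omega^0).
\]
Take $\xi=f'(0)=\varepsilon h'(\eta^0)/\phi$, which has mean zero.

In the linear normal case, $f(z)+2z^2\le g(z):=\xi z-z^2/(4\phi)$. Since $g\le\phi\xi^2$, we have $(1+z^2)g(z)\le\xi z+\zeta z^2$ with $\zeta=\phi\xi^2-2$. As $\phi\xi^2$ is $\chi_1^2$, this is an envelope without break points.

In the other cases, we start from the identity
\[
f(z)=\frac{\xi z+G(z)z^2}{1+z^2},\qquad G(z)=f(z)+\frac{f(z)-\xi z}{z^2}.
\]
We bound $G$ by a step function $\zeta$ whose mean is uniformly negative. Let $H_1\subset H$ be a compact interval containing $H_0$, with endpoints at distance at least $a>0$ from $H_0$.

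{\it Outside $H_1$.} Let $\eta^0+z^1$ be an endpoint of $H_1$, with natural parameter $\omega^1$. For $z$ at or beyond $z^1$, convexity of $b$ gives
\[
\phi\log\E e^{f(z)-f(z^1)}=b(\omega^0+\omega-\omega^1)-b(\omega^0)-b(\omega)+b(\omega^1)\le0.
\]
For $u>0$, the events $\{f(z)-f(z^1)>u\}$ therefore have probability at most $e^{-u}$. They are nested half-lines in $x$, so their union obeys the same bound. Thus $f(z)\le F:=f(z^1)+U$ on this tail, where $U\ge0$ and $P(U>u)\le e^{-u}$. Take $\zeta=F+F_+/a^2+|\xi|/a$ on the tail. Since $\E F_+\le\E e^{f(z^1)}+\E U\le2$,
\[
\E\zeta\le1-B(\omega^1)/\phi+2/a^2+\E|\xi|/a.
\]
Now $B(\omega^1)\to\infty$ at both ends of $\Omega$, uniformly over $\eta^0\in H_0$. At an infinite end this follows from strict convexity. At a finite end $b\to\infty$ by Fatou's lemma, because $\Omega$ is open. Keeping $a$ fixed, enlarge $H_1$ until $\E\zeta\le-1$ on both tails.

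{\it Inside $H_1$.} Here $G=(\varepsilon g_1-g_2)/\phi$, where $g_1$ and $g_2=(1+z^{-2})B(\omega)$ are nonrandom. By Taylor's theorem, they extend to continuous functions of $(\eta^0+z,\eta^0)\in H_1\times H_0$, and $g_2\ge2c_1$ for a constant $c_1>0$. Choose a constant $\epsilon>0$ with $\epsilon\E|\varepsilon|\le c_1$. Cut $H_1$ into a fixed number of intervals on each of which $g_1$ varies by at most $\epsilon$, for every $\eta^0$. On each interval take $\zeta=(\varepsilon\bar g_1+\epsilon|\varepsilon|-2c_1)/\phi$, where $\bar g_1$ is the value at the midpoint. Then $G\le\zeta$ and $\E\zeta\le-c_1/\phi$.

On every piece, $|\xi|+|\zeta|$ is at most a constant times $1+|\varepsilon|$ or $1+|\varepsilon|+U$. By compactness, the moment generating function of $\varepsilon$ is uniformly bounded near zero. The exponential moment condition thus holds for small $c$. Finally, adding $c\psi$ to $f$ only adds $c$ to $\zeta$. \qed

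\begin{cor}
\label{cor:likelihood}
Assume (A), and let $\pi$ be the probability that $\phi_j/\hat\phi_j\notin[1/2,2]$ for some $j$. There is a constant $C_1$ such that, with probability at least $1-\pi-2e^{-(n+p)}$,
\begin{equation}
\label{eq:bound}
2\{\hat\ell_k-\ell(\eta^0,\hat\phi)\}\le C_1(k+1)(n+p)-c\Delta_k\qquad\mbox{for all }k.
\end{equation}
\end{cor}

\noindent
{\bf Proof.} The functions $z_s=\eta_s(\theta)-\eta_s^0$ are quadratics in at most $m=(k+1)(n+p)$ variables. For a set $J$ of columns, let $\Lambda_J(\theta)$ be the sum of $f_s(z_s)+c\psi(z_s)$ over the cells of $\cS$ in those columns. The two lemmas and Markov's inequality give $P(\sup_\theta\Lambda_J>C_1m/4)\le e^{-2m}$ for a large constant $C_1$. Summed over the $2^p$ sets $J$ and over $k\ge0$, these probabilities total at most $2e^{-(n+p)}$. If all $\phi_j/\hat\phi_j$ lie in $[1/2,2]$, then
\[
\ell(\eta(\theta),\hat\phi)-\ell(\eta^0,\hat\phi)=\sum_{s=(i,j)\in\cS}\frac{\phi_j}{\hat\phi_j}f_s(z_s)\le2\Lambda_J(\theta)-\frac c2\sum_{s\in\cS}\psi(z_s)
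\]
for $J=\{j:\Lambda_{\{j\}}(\theta)>0\}$. Taking the supremum over $\theta$ gives~\eqref{eq:bound}. \qed

\subsection{Consistency for Number of PCs}
\label{subsec:penalized}

What remains is the standard comparison of likelihood and penalty, as in~\cite{bai2002,chen2022}. If $k_0\le\min\{n,p\}/2$, then every candidate $k\ne k_0$ satisfies
\begin{equation}
\label{eq:df}
\frac{n+p}{4}\le\frac{df_k-df_{k_0}}{k-k_0}=n+p-k-k_0\le n+p.
\end{equation}

\begin{thm}
\label{thm:main}
Assume (i) and (A). There is a constant $K$ such that, for every region $\cS$, the conditions
\[
k_0\le\min\{n,p\}/2,\qquad\kappa\ge K(k_0+1),\qquad\delta^2\ge K\kappa(n+p)
\]
imply $P(\hat k_\kappa\ne k_0)\le\pi+2e^{-(n+p)}$.
\end{thm}

\noindent
{\bf Proof.} Take $K>\max\{8C_1,2/c\}$ and suppose that~\eqref{eq:bound} holds. Note that $\hat\ell_{k_0}\ge\ell(\eta^0,\hat\phi)$. If $k>k_0$, then $k+1\le2(k_0+1)(k-k_0)$, so
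\[
\GIC_\kappa(k)-\GIC_\kappa(k_0)\ge(k-k_0)(n+p)\{\kappa/4-2C_1(k_0+1)\}>0.
\]
If $k<k_0$, then $C_1(k+1)\le\kappa$ and $\Delta_k\ge(k_0-k)\delta^2$, so
\[
\GIC_\kappa(k)-\GIC_\kappa(k_0)\ge(k_0-k)\{c\delta^2-2\kappa(n+p)\}>0.
\]
Hence $\hat k_\kappa=k_0$. \qed

\bigskip
The repaired form of~\cite[Theorem 2]{zhang2021} follows at once.

\begin{cor}
\label{cor:consistent}
Assume (i)--(iii), $\liminf|\cS|/(np)>0$, and (A)--(C). Then $\hat k_\kappa-k_0\stackrel{P}{\to}0$.
\end{cor}

\noindent
{\bf Proof.} By (ii), $\pi\to0$. By (iii) and (C), $k_0=o(\min\{n,p\})$ and $\kappa/(k_0+1)\to\infty$. Also $\kappa(n+p)=o(np)$, whereas $\liminf\delta^2/(np)>0$. Theorem~\ref{thm:main} therefore applies for all large $n$ and $p$. \qed

\subsection{Specialization to Rectangular Data}
\label{subsec:matrix}

Two further facts relate the repaired theorem to singular values. The first is that (B) follows from the usual strong factor condition on any rectangle inside the region.

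\begin{lem}
\label{lem:rectangle}
In the simple model, assume (A) and let $k_0=r\ge1$ be fixed. Suppose that $\cS$ contains a rectangle on which the $r$th singular value $d$ of $\eta^0$ satisfies $\liminf d^2/(np)>0$. Then (B) holds.
\end{lem}

\noindent
{\bf Proof.} In the linear normal case, $\delta\ge d$ by the Eckart--Young theorem. Otherwise, let $\eta$ have rank less than $r$. On any $r\times r$ submatrix $D$ of the rectangle, $\det\eta_D=0$. Hence $(\det\eta_D^0)^2\le C_r\sum_{s\in D}\psi(\eta_s-\eta_s^0)$, because $\eta_D^0$ is bounded and the determinant is locally Lipschitz. Sum over $D$. The left side totals at least $d^{2r}$ by the Cauchy--Binet formula, and each cell occurs at most $(np)^{r-1}$ times. Thus $r\delta^2\ge\Delta_{r-1}\ge d^{2r}/\{C_r(np)^{r-1}\}$. \qed

\bigskip
The second is that a complete normal matrix needs no repair. Here the familiar singular value thresholding argument suffices; compare~\cite{bunea2011}.

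\begin{thm}
\label{thm:matrix}
In the linear normal case with $\cS$ the entire matrix, (i)--(iv) imply $\hat k_\kappa-k_0\stackrel{P}{\to}0$.
\end{thm}

\noindent
{\bf Proof.} Divide column $j$ of the data by $\hat\phi_j^{1/2}$, and center it if the model has intercepts. Let $\sigma_r$ be the singular values of the result. Up to a term free of $k$, $-2\hat\ell_k=\sum_{r>k}\sigma_r^2$. A standard normal $n\times p$ matrix has expected operator norm at most $\sqrt n+\sqrt p$~\cite{davidson2001}. By (ii) and Weyl's inequality, $\sigma_{k_0+1}^2=O_P(n+p)$, and by (iii) and (iv) also $\sigma_{k_0}^2/\{\kappa(n+p)\}\stackrel{P}{\to}\infty$. Since $\kappa\to\infty$, the conclusion follows from~\eqref{eq:df}. \qed

\section{Counterexamples}
\label{sec:examples}

Each example uses the simple model with $n=p$, $\hat\phi=\phi=1$, and BIC. Each satisfies (i)--(iv) and two of the conditions (A)--(C), yet $P(\hat k_\kappa=k_0)\to0$. Each therefore contradicts Theorem 2 and Corollary 2 of~\cite{zhang2021}.

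\subsection{Degenerate Counts}

Here (A) fails. Take a complete Poisson matrix with the log link, $n$ even, and $\eta_{ij}^0=-n\{2+(-1)^{i+j}\}$. Then $k_0=2$, $d_1=2n^2$ and $d_2=n^2$. The matrix splits into $n^2/4$ consecutive $2\times2$ blocks, each of which stays nonsingular when its entries move by at most one. Hence $\Delta_0\ge\Delta_1\ge n^2/8$, and (B) holds. With probability at least $1-n^2e^{-n}$, all counts are zero. Then $\hat\ell_1=\hat\ell_2=0$, so $\GIC_\kappa(1)<\GIC_\kappa(2)$.

\subsection{Undetectable Component}

Here (B) fails. Take the linear normal model, and let $\cS$ omit only the cell $(1,1)$. Let $\eta_{12}^0=\eta_{21}^0=n^2$, with all other entries zero. Then $k_0=2$ and $d_1=d_2=n^2$, and no matrix of rank one agrees with $\eta^0$ on $\cS$. However, for $v=(\epsilon^{-1},\epsilon,0,\dots,0)^\top$, the matrix $n^2vv^\top$ tends to $\eta^0$ on $\cS$ as $\epsilon\to0$. Thus $\hat\ell_1\ge\ell(\eta^0,1)$, and~\eqref{eq:bound} gives $2(\hat\ell_2-\hat\ell_1)\le6C_1n$ with probability tending to one. For large $n$, this is less than the added penalty $\kappa(2n-3)$.

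\subsection{Growing Rank}
\label{subsec:growing}

Here (C) fails. The idea is that one extra component can release all $k_0$ of the others to fit noise. Take the linear normal model with $k_0=r=\lceil4\log n\rceil$, so that $\kappa\le r/2$. Split the rows into groups of sizes $1,r,n-r-1$ and the columns into groups of sizes $r,r,n-2r$. Write $\eta_{[ab]}$ for the blocks of a matrix $\eta$, and let
\[
\eta^0=\tau\begin{pmatrix}{\bf 1}^\top&{\bf 1}^\top&0\\ I_r&I_r&0\\0&0&0\end{pmatrix},
\]
where $\tau\ge n^2$ is chosen below. Let $\cS$ omit block $[31]$ and the diagonal of block $[22]$. Since block $[21]$ is observed, $d_r\ge\tau$ and $\delta\ge\tau$, so (iv) and (B) hold. Let $Z$ be the noise matrix, $\|\cdot\|_\cS$ the Euclidean norm on $\cS$, and ${\rm RSS}_k$ the infimum of the residual sum of squares at rank $k$.

Consider matrices $\eta$ of rank at most $r$ with $\|\eta-\eta^0\|_\cS\le4n$. Fix $n$ and let $\tau\to\infty$; the following limits are uniform over these matrices. We have $\eta_{[21]}/\tau\to I_r$, so the middle rows span the row space. The first row is their combination with coefficients $\eta_{[11]}\eta_{[21]}^{-1}\to{\bf 1}^\top$. In the second group of columns, this relation forces the omitted diagonal entries of $\eta_{[22]}/\tau$ to tend to one. Hence
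\[
\eta_{[33]}=\eta_{[32]}\eta_{[22]}^{-1}\eta_{[23]}\to0.
\]
Choose $\tau=\tau_n$ so large that $\|\eta_{[33]}\|_F\le1/n$ for all these matrices. With probability tending to one, $\|Z\|_\cS\le2n$. Every rank $r$ fit that is at least as good as $\eta^0$ is then one of these matrices, and so
\[
{\rm RSS}_r\ge\|Z_{[33]}\|_F^2-4.
\]

Next, let $UV^\top$ be the best rank $r$ approximation of $Z_{[33]}$, where $U$ and $V$ have $r$ columns. Keep the first row of $\eta^0$ and replace the other rows by
\[
\begin{pmatrix}I_r\\ \epsilon^{-1}U\end{pmatrix}\begin{pmatrix}\tau I_r&0&\epsilon V^\top\end{pmatrix}.
\]
The result has rank at most $r+1$. It equals $UV^\top$ on block $[33]$ and tends to $\eta^0$ on the rest of $\cS$ as $\epsilon\to0$. Writing $\sigma_r$ for the $r$th singular value of $Z_{[33]}$, we obtain
\[
{\rm RSS}_{r+1}\le\|Z\|_\cS^2-r\sigma_r^2.
\]

By the Marchenko--Pastur theorem~\cite{marchenko1967}, the empirical distribution of the squared singular values of $Z_{[33]}/\sqrt n$ converges in probability to a law with support $[0,4]$. Since $r=o(n)$, this gives $\sigma_r^2\ge\{4-o_P(1)\}n$. At most $(2r+1)n$ cells of $\cS$ lie outside block $[33]$, so $\|Z\|_\cS^2-\|Z_{[33]}\|_F^2\le\{2+o_P(1)\}rn$. Therefore
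\[
{\rm RSS}_r-{\rm RSS}_{r+1}\ge\{2-o_P(1)\}rn.
\]
The added penalty is at most $2\kappa n\le rn$, so $\GIC_\kappa(r+1)<\GIC_\kappa(r)$ with probability tending to one.

\section{Discussion}
\label{sec:discussion}

Consistency of GIC in FPCA reduces to one inequality: with high probability, $k$ components improve on the true loglikelihood by at most a constant times $(k+1)(n+p)$, whatever the region. Because this bound has no logarithm, the factor $\sqrt{2\log|\cS|}$ in (iii) is unnecessary. For fixed $k_0$, a large constant $\kappa$ is enough. The example of Section~\ref{subsec:growing} works for any $k_0\to\infty$ with $k_0=o(n)$ and $\kappa\le k_0/2$. Hence the condition $\kappa\ge K(k_0+1)$ has the right order for arbitrary regions. A similar factor appears as a sufficient condition in~\cite{chen2022}.

The result concerns the global supremum of the likelihood, as does the original statement, and it does not show that an alternating algorithm finds that supremum. Overdispersed quasi-likelihood models outside~\eqref{eq:model} are not covered. The constant $K$ has not been optimized, so nothing is claimed about AIC. We leave open which regions other than the entire matrix allow (C) to be removed.

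\end{document}
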